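# Near-Optimal Tracing of Equilibrium in Dynamic Fisher Markets with CES Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

When supplies, budgets and preferences change in every round, a distributed market process can only follow the equilibrium at some distance. Cheung, Hoefer and Nakhe bounded this distance by $\Delta/\delta$, where $\Delta$ is the perturbation per round and $\delta$ is the rate of linear convergence in a static market. The bound deteriorates as the elasticity of substitution $\sigma$ grows, and it does not apply to linear utilities.

We determine the best error that local bidding can achieve, up to polylogarithmic factors, in Fisher markets with CES substitutes utilities, linear utilities included. Suppose that the logarithms of supplies and budgets move by at most $\varepsilon$ per round, and those of valuations by at most $\gamma$. We give a synchronous process whose bids, in every round after a warm-up, are an exact equilibrium for valuations whose logarithms are within $\tilde O(\varepsilon+\min\{\sqrt\sigma\gamma,\gamma^{2/3}\})$ of the true ones. We prove a matching lower bound for deterministic local processes. In particular, the price of changing supplies and budgets does not depend on the elasticity. Our agents exchange logarithmically many real numbers with each neighbor per round, and they know bounds on the drift, the elasticity, the market size and the range of the parameters. The notation $\tilde O$ hides powers of the logarithms of the size, the range and the inverse drift.

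## 1 Introduction

A competitive equilibrium describes a market at rest: all goods are sold, and no buyer wishes to spend her money differently. In Fisher markets, decentralized processes can find such a state. In tatonnement, sellers adjust prices to the demand they observe. In proportional response dynamics (PRD), buyers adjust their bids, and the bids determine the prices.

A market whose parameters keep changing never comes to rest. Cheung, Hoefer and Nakhe [7] asked how closely a distributed process can follow its equilibrium. Their main theorem concerns a potential that the process shrinks by a factor $1-\delta$ per round and that the environment raises by at most $\Delta$. In the long run, such a potential is at most $\Delta/\delta$. They apply this principle to tatonnement and PRD for utilities with constant elasticity of substitution (CES).

The resulting guarantees are weak when goods are close substitutes. Let $\sigma$ be the elasticity, $\varepsilon$ the relative drift per round of supplies and budgets, and $\gamma$ that of valuations. For large $\sigma$ and small drift, the bounds of [7] per unit of money are at least of order $\sigma(\varepsilon+\sigma\gamma)$ for tatonnement and $\sigma^3(\varepsilon+\gamma)$ for PRD. The latter requires fixed budgets. Neither covers linear utilities, where $\sigma=\infty$. In this paper we ask how much of this loss is forced by decentralization.

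**Contribution and Outline.** We consider CES markets with exponents $0<\rho_i\le1$, in which supplies, budgets and valuations change simultaneously. Section 2 defines the model. We say that bids have error $\eta$ if they are an exact equilibrium after each valuation is changed by a factor within $e^{\pm\eta}$. This is a guarantee for every single buyer. It also bounds the PRD potential of [7] by $2\eta$ per unit of money.

In Section 3 we give a bidding process whose error, after a warm-up, is
$$\tilde O\big(\varepsilon+\min\{\sqrt\sigma\,\gamma,\ \gamma^{2/3}\}\big).$$
For supplies and budgets, the factor $1/\delta$ is thus replaced by a polylogarithmic one, even in linear markets. By contrast, PRD can have error $\Omega(\min\{\sigma\varepsilon,1\})$. The main step is a repair lemma: in $\tau$ rounds, a change of size $\xi$ in supplies and budgets can be absorbed at the cost of an error $\tilde O(\xi/\tau)$. The change accumulated in $\tau$ rounds is $O(\tau\varepsilon)$, so each time scale costs $\tilde O(\varepsilon)$. Logarithmically many time scales suffice.

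For finite $\sigma$ and $\varepsilon+\sigma\gamma\le1$, we also give a process with posted prices. After a warm-up, it keeps the logarithm of demand over supply within $\tilde O(\sqrt\sigma(\varepsilon+\sigma\gamma))$ for every good.

Both processes rest on a result about convex systems on networks, proved in Section 4. Section 5 gives lower bounds for deterministic local processes with unrestricted messages. The bidding bound is optimal up to polylogarithmic factors. With posted prices, the term $\sqrt\sigma\varepsilon$ is necessary whenever $\sigma\varepsilon\le1$.

These gains come from new processes, which ask more of the agents than tatonnement or PRD do. The agents share a clock, know bounds on the market parameters, and exchange auxiliary numbers. For small $\sigma$, our logarithmic factors can outweigh the gain. We do not treat complementary goods.

**Related Work.** For static markets, see [8] on tatonnement and [4, 6, 20] on PRD. We use the convex program in bids of Shmyrev [18], in the CES form of [6]. Chen, Jiang and So [5] minimize a price potential of static linear markets to accuracy $\eta$ in $\tilde O(\eta^{-1/2})$ iterations. We need a static routine with a guarantee for every buyer, and we prove one as a tool.

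The closest successor of [7] is by Cole and Tao [9]. They include linear utilities, assuming reserve prices and a large market. Their bound again divides the perturbation by a convergence rate, and it has an additive term that does not vanish with the drift. Yang et al. [19] study online PRD under stochastic and non-stationary inputs, with regret against a fixed comparator. For time-varying strongly convex functions, Madden, Becker and Dall'Anese [14] obtain a square-root dependence on the condition number by running an accelerated method on a stale objective. Our posted prices use stale data in the same way.

Several of our techniques have known sources. The regularizer in Section 4 is Sherman's area-convex regularizer [17], in the form of [10]; see also [11]. We combine it with an optimistic step [15] and with repeated solution of a residual problem, as in [16]. Charging a small fee for moving money is in the spirit of auction algorithms [3]. Rebuilding at geometric time scales goes back to [2], and the growth argument in Appendix A.3 is a form of ball growing [1]. Gradient clock synchronization [12] suggested that local errors can be much smaller than global ones. The lower bounds use indistinguishability, as in [13].

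## 2 Preliminaries

**Fisher Markets.** There are $m$ buyers and $n$ goods, and each good has its own seller. A fixed bipartite graph $E$ without isolated vertices joins buyer $i$ to the set $E_i$ of goods she wants. Good $j$ has supply $w_j$. Buyer $i$ has budget $B_i$ and chooses bids $b_i$ from
$$X_i=\Big\{c\in\mathbb R_{\ge0}^{E_i}:\ \sum_jc_j=B_i\Big\}.$$
Let $X=\prod_iX_i$. Bids $b\in X$ give good $j$ the revenue $r_j(b)=\sum_ib_{ij}$ and the price $p_j=r_j(b)/w_j$, and buyer $i$ receives $b_{ij}/p_j$ units of it. The bids are an *equilibrium* if all prices are positive and each buyer receives an optimal affordable bundle.

**CES Utility Functions.** Buyer $i$ has valuations $v_{ij}>0$ and utility
$$u_i(x_i)=\Big(\sum_{j\in E_i}(v_{ij}x_{ij})^{\rho_i}\Big)^{1/\rho_i},\qquad 0<\rho_i\le1 .$$
The coefficients in [7] are $a_{ij}=v_{ij}^{\rho_i}$. Her elasticity is $\sigma_i=1/(1-\rho_i)\in(1,\infty]$, and $\sigma$ is an upper bound on all $\sigma_i$.

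Put $\beta_j=\ln(v_{ij}/p_j)$. If $\sigma_i<\infty$, her optimal spending is proportional to $e^{(\sigma_i-1)\beta_j}$. If $\sigma_i=\infty$, it is any spending on the goods with largest $\beta_j$. In both cases the optimal bids are the minimizers over $X_i$ of the convex function
$$\varphi_i(c;\beta)=-\sum_j\beta_jc_j+\frac1{\sigma_i-1}\sum_jc_j\ln c_j .$$
We call them *best responses to $\beta$*.

**Lemma 1.** *Let $c,c'\in X_i$ be best responses to $\beta$ and $\beta-d$, respectively, and let $j,k\in E_i$.*

*(a) If $c'_j>c_j$ and $c'_k<c_k$, then $d_j\le d_k$.*

*(b) If $d_j>d_k$, then $c'_jc_k-c_jc'_k\le0$. If $d_j\ge d_k-a$ with $a>0$, then $c'_jc_k-c_jc'_k\le\min\{1,\sigma a\}\,c'_jc_k$.*

Throughout, $W\ge3$ bounds $n$ and $m$, and all supplies, budgets and true valuations lie in $[1/W,W]$.

**Lemma 2.** *In an equilibrium for any valuations in $[W^{-5},W^5]$, every revenue is at least $W^{-14}$.*

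Both lemmas are proved in Appendix A.

**Approximate Equilibria.** Bids $b$ are an *$\eta$-equilibrium* of $\mathcal M=(v,B,w)$ if they are an equilibrium of $(\tilde v,B,w)$ for some $\tilde v$ with $|\ln(\tilde v_{ij}/v_{ij})|\le\eta$ on all edges. The market then clears exactly. Each buyer obtains at least $e^{-2\eta}$ times her optimal utility at the current prices, because her utilities under $v$ and $\tilde v$ agree up to a factor $e^{\pm\eta}$.

The potential used for PRD in [7] is $g(b)-\min_Xg$, where
$$g(b)=\sum_jr_j(b)\ln\frac{r_j(b)}{w_j}+\sum_i\varphi_i(b_i;\ln v_i).$$
By the first-order conditions, equilibria minimize $g$. Replacing $v$ by $\tilde v$ adds a linear function with coefficients in $[-\eta,\eta]$. Hence an $\eta$-equilibrium has potential at most $2\eta\sum_iB_i$.

**Dynamic Markets.** An adversary chooses markets $\mathcal M^t=(v^t,B^t,w^t)$ for $t=0,1,\dots$. In one round, each $\ln w_j$ and each $\ln B_i$ changes by at most $\varepsilon$, and each $\ln v_{ij}$ by at most $\gamma$. We assume that $\varepsilon,\gamma\le1/8$ and that they are not both zero.

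Agents observe only their own parameters and what their neighbors in $E$ send them. We consider two kinds of *local process*.

- In a *bidding process*, buyers fix their spending shares and their messages for round $t$ before $\mathcal M^t$ is revealed. Sellers receive the resulting bids and the messages, and they return prices and replies.
- In a *pricing process*, sellers fix prices and messages before $\mathcal M^t$ is revealed. Buyers return their optimal demands and replies. We write $x_j^t$ for the total demand for good $j$.

In our upper bounds the agents know $W,\sigma,\varepsilon,\gamma$ and follow the protocol. Local computation is exact and is not counted.

The following proposition is our basic tool. We prove it in Section 4.

**Proposition 3.** *Let $G(b)=\sum_if_i(b_i)+\sum_jN_j(r_j(b))$. Here $f_i$ is continuous and convex on $X_i$ and known to buyer $i$. The function $N_j:\mathbb R\to\mathbb R$ is convex, differentiable and known to seller $j$, and $|N_j'|\le\xi$. Let $b^0\in X$ and $\xi,\theta>0$. Suppose that $W$, $1/\theta$, $G(b^0)-\min_XG$ and the Lipschitz constants of all $N'_j$ are at most $e^K$.*

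*Starting from $b^0$ and knowing $\xi,\theta,K$, the agents can compute $b\in X$ and $\zeta\in[-\theta,\theta]^E$ such that, with $\pi_j=N_j'(r_j(b))$,*
$$b_i\in\arg\min_{c\in X_i}\Big\{f_i(c)+\sum_j(\pi_j+\zeta_{ij})c_j\Big\}\qquad\text{for every }i .$$
*This takes $O(K^3\lceil\xi/\theta\rceil)$ rounds, with $O(1)$ real numbers per edge and round.*

## 3 Dynamic Fisher Markets and Local Repair

Define
$$\eta_*=\varepsilon+\min\{\sqrt\sigma\,\gamma,\ \gamma^{2/3}\},$$
with $\eta_*=\varepsilon$ when $\gamma=0$. Note that $0<\eta_*<1$. Our main result is the following.

**Theorem 4.** *Let $K=\ln(W/\eta_*)$. There is a deterministic bidding process, using $O(K)$ real numbers per edge and round, whose bids are an $O(K^5\eta_*)$-equilibrium of $\mathcal M^t$ in every round $t$ after the first $O(K^5\min\{\sigma,1/\eta_*\}^{1/2})$ rounds. If $\gamma=0$, they are an $O(K^4\varepsilon)$-equilibrium.*

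We first construct two routines that work on fixed data, and then combine them. Each routine returns bids together with valuations for which these bids are an exact equilibrium. Every buyer knows her own part of both. We write $[a]_\xi$ for the point of $[-\xi,\xi]$ nearest to $a$, and we read $\ln r$ as $-\infty$ for $r\le0$.

### 3.1 Dynamic Supply and Budgets

**Lemma 5 (Repair).** *Let $b^0$ be an equilibrium of $(v,B,w)$, with valuations in $[W^{-5},W^5]$. Let new budgets and supplies satisfy*
$$\max_i|\ln(B_i'/B_i)|+\max_j|\ln(w_j'/w_j)|\le\xi_0,$$
*where $0<\xi_0\le4\ln W$. Let $\theta>0$ and $K\ge\max\{\ln W,\ln(1/\theta)\}$. In $O(K^3\lceil\xi_0/\theta\rceil)$ rounds, the agents can compute a $\theta$-equilibrium of $(v,B',w')$.*

*Proof.* Let $y_j$ be the logarithm of the old price of good $j$, and put $\hat b_{ij}=b^0_{ij}B_i'/B_i$. For the new budget, $\hat b_i$ is a best response to $\beta_i=\ln v_i-y$. Moreover,
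$$\big|\ln(r_j(\hat b)/w_j')-y_j\big|\le\xi_0 .\tag{1}$$

We charge buyers for moving money, and we cap the reaction of prices. With $\xi=2\xi_0$, set
$$f_i(c)=\varphi_i(c;\beta_i)+\tfrac{2\theta}3\|c-\hat b_i\|_1,\qquad N_j'(r)=\big[\ln(r/w_j')-y_j\big]_\xi .$$
Since $\hat b_i$ minimizes $f_i$, we have $G(\hat b)-\min G\le2\xi W^2$. The Lipschitz constant of $N'_j$ is $e^\xi/(w'_je^{y_j})$, which is at most $e^\xi W^{16}$ by Lemma 2. Both quantities are $e^{O(K)}$. Proposition 3, applied from $\hat b$ with accuracy $\theta/3$, therefore returns $b,\zeta,\pi$ within the stated number of rounds.

By the sum rule for subdifferentials, there is a subgradient $\chi_i$ of $\|\cdot\|_1$ at $b_i-\hat b_i$ such that $b_i$ is a best response to $\beta_i-d_i$, where
$$d_{ij}=\pi_j+\zeta_{ij}+\tfrac{2\theta}3\chi_{ij}.$$
Suppose that $b_{ij}>\hat b_{ij}$ and $b_{ik}<\hat b_{ik}$. Then $\chi_{ij}=1$ and $\chi_{ik}=-1$, and Lemma 1(a) gives
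$$\pi_j+\theta/3\le d_{ij}\le d_{ik}\le\pi_k-\theta/3 .$$
So money moves only to goods with strictly smaller $\pi$.

If $\pi_j=\xi$, it follows that no buyer has raised her bid on $j$. Then $r_j(b)\le r_j(\hat b)$, and (1) gives $\pi_j\le\xi_0<\xi$, a contradiction. Likewise, if $\pi_j=-\xi$, no buyer has lowered her bid on $j$, and (1) gives $\pi_j\ge-\xi_0$.

Thus the cap is inactive, and $y_j+\pi_j$ is the logarithm of the price of $j$ under $b$. Hence $b$ is an equilibrium for the valuations $v_{ij}\exp(-\zeta_{ij}-\frac{2\theta}3\chi_{ij})$, which are within a factor $e^{\pm\theta}$ of $v_{ij}$. ∎

### 3.2 Dynamic Buyer Utility

Repairs accumulate error, and they ignore changes in the true valuations. We deal with both by periodically starting afresh.

**Lemma 6.** *Let $0<\bar\eta\le1$ and $K=\ln(W/\bar\eta)$. The agents can compute an $\bar\eta$-equilibrium of a fixed market $(v,B,w)$ in $O(K^5\min\{\sigma,1/\bar\eta\}^{1/2})$ rounds.*

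*Proof.* Start with the uniform bids $b_{ij}=B_i/|E_i|$. Their prices lie in $[W^{-3},W^3]$, and they are an equilibrium for the valuations $\tilde v_{ij}=p_j$. So they form a $(4\ln W)$-equilibrium, and it suffices to halve the error $O(K)$ times.

Let $b^0$ be an $\eta$-equilibrium with $\bar\eta<\eta\le4\ln W$, and let $y$ be its logarithmic prices. Set
$$\xi=600\min\{\sqrt{\eta K},\ \sqrt\sigma\,\eta K\},\qquad f_i(c)=\varphi_i(c;\ln v_i-y),\qquad N_j'(r)=\big[\ln(r/r_j(b^0))\big]_\xi .$$
Then $\xi\le1200K$ and $G(b^0)-\min G\le2(\eta+\xi)W^2$. By Lemma 2, the Lipschitz constants of the $N'_j$ are at most $e^\xi W^{14}$. Proposition 3 with accuracy $\eta/2$ returns $b,\zeta,\pi$ in
$$O(K^3\lceil\xi/\eta\rceil)=O\big(K^4\min\{\sigma,1/\bar\eta\}^{1/2}\big)$$
rounds.

**Claim 7.** *$|\pi_j|<\xi$ for every good $j$.*

The claim is proved in Appendix A.3. It shows that $y+\pi$ is the vector of logarithmic prices of $b$. So $b$ is an equilibrium for the valuations $v_{ij}e^{-\zeta_{ij}}$, and hence an $(\eta/2)$-equilibrium. ∎

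### 3.3 Combining the Time Scales

*Proof of Theorem 4.* Let $C$ be the constant in the round bound of Lemma 5. Put
$$\tau_0=\lceil CK^3\rceil,\qquad\tau_\ell=2^\ell\tau_0,\qquad\theta=8\tau_0\eta_* .$$
Let $L\ge0$ be the least integer for which $\tau_L$ is at least the round bound of Lemma 6 with $\bar\eta=\eta_*$. Then $\tau_L=O(K^5\min\{\sigma,1/\eta_*\}^{1/2})$ and $L=O(K)$. In particular, $\eta_*+L\theta=O(K^4\eta_*)$. If $\eta_*+L\theta>4\ln W$, uniform bids already satisfy the theorem. We therefore assume the opposite.

*The process.* Levels $0,\dots,L$ run concurrently. Level $\ell$ starts a job after every round whose number is a multiple of $\tau_\ell$. The job lasts $\tau_\ell$ rounds. It uses the parameters of the round after which it started, which we call its *snapshot*.

- A job of level $L$ applies Lemma 6 to its snapshot, with $\bar\eta=\eta_*$.
- A job of level $\ell<L$ takes the bids and valuations returned by the last finished job of level $\ell+1$. It repairs them for the budgets and supplies of its own snapshot. For this it uses Lemma 5 with accuracy $\theta$ and $\xi_0=\min\{8\tau_\ell\eta_*,4\ln W\}$. A job whose input does not yet exist is skipped.
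- In the real market, each buyer uses the spending shares of the last finished job of level $0$, or uniform shares if there is none.

Each level sends $O(1)$ numbers per edge and round, so the total is $O(K)$.

*The repairs are valid.* The snapshot of a job of level $\ell<L$ is at most $2\tau_{\ell+1}=4\tau_\ell$ rounds more recent than that of its input. So the combined change in budgets and supplies is at most $8\tau_\ell\varepsilon$. It is also at most $4\ln W$, and hence at most $\xi_0$. Since $\xi_0\le2^\ell\theta$, the job needs at most $CK^32^\ell\le\tau_\ell$ rounds.

By downward induction on $\ell$, the logarithms of the valuations returned at level $\ell$ are within $\eta_*+(L-\ell)\theta\le4\ln W$ of those in the underlying snapshot of level $L$. These valuations thus lie in $[W^{-5},W^5]$, as Lemma 5 requires.

*The error.* Let $t\ge4\tau_L$. The shares used in round $t$ descend from a snapshot of level $L$ whose age is at most $2(\tau_0+\dots+\tau_L)\le4\tau_L$. In this time the logarithms of the true valuations have moved by at most $4\tau_L\gamma$.

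The snapshot of level $0$ has age at most $2\tau_0$. The actual prices in round $t$ therefore differ from the prices of that job by factors within $e^{\pm4\tau_0\varepsilon}$. Multiply each valuation returned by the job by the factor of its good. This preserves all ratios of valuation to price, so the actual bids are an equilibrium for the resulting valuations. Their error is at most
$$\eta_*+L\theta+4\tau_0\varepsilon+4\tau_L\gamma=O(K^4\eta_*)+O\big(K^5\gamma\min\{\sigma,1/\eta_*\}^{1/2}\big).$$
For $\gamma=0$ this is $O(K^4\varepsilon)$. Otherwise, either $\sqrt\sigma\gamma\le\eta_*$, or $\gamma^{2/3}\le\eta_*$ and thus $\gamma/\sqrt{\eta_*}\le\eta_*$. In both cases the error is $O(K^5\eta_*)$. ∎

**Remark.** PRD does not have this guarantee. Take two goods, each with a buyer of budget $1$ who wants only that good. Add a third buyer with budget $\varepsilon/4$, exponent $\rho=1-1/\sigma$, and valuation $1$ for both goods. Let $w_1^t=e^{\varepsilon t}$ and $w_2^t=1$ for $t\le T=\lfloor1/\varepsilon\rfloor$, and start in equilibrium.

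Write $\lambda^t=\ln(b^t_{31}/b^t_{32})$ and $D^t=\ln(p_2^t/p_1^t)$. Then $|D^t-\varepsilon t|\le\varepsilon/4$. PRD makes the next bids proportional to $(v_{ij}x_{ij})^\rho$, so $\lambda^{t+1}=\rho(\lambda^t+D^t)$ and $\lambda^0=0$. The error in round $T$ is at least
$$\frac12\Big(D^T-\frac{\lambda^T}{\sigma-1}\Big)=\frac12\Big(D^T-(1-\rho)\sum_{k=0}^{T-1}\rho^kD^{T-1-k}\Big)\ge\frac\varepsilon2\sum_{k=0}^{T-1}\rho^k-\frac\varepsilon4 .$$
This is $\Omega(\min\{\sigma\varepsilon,1\})$. On the same instance, Theorem 4 gives $O(\varepsilon\ln^4(1/\varepsilon))$ after the warm-up.

### 3.4 Posted Prices

**Theorem 8.** *Let $\sigma<\infty$, $\Delta=\varepsilon+\sigma\gamma\le1$ and $K=\ln(W\sigma/\Delta)$. There is a deterministic pricing process, using $O(1)$ real numbers per edge and round, such that in every round $t$ after the first $O(K^5\sqrt\sigma)$ rounds,*
$$\max_j|\ln(x_j^t/w_j^t)|=O(K^5\sqrt\sigma\,\Delta).$$

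*Proof.* Run Lemma 6 repeatedly on fresh snapshots with $\bar\eta=\Delta/\sigma$, and post the prices of the last finished run. A run takes $\tau=O(K^5\sqrt\sigma)$ rounds, so the snapshot in use has age at most $2\tau$.

The posted prices clear that snapshot exactly, for valuations whose logarithms are within $\bar\eta+2\tau\gamma$ of the current ones. Passing to the current valuations changes the logarithm of every spending share by at most $2\sigma(\bar\eta+2\tau\gamma)$. Budgets and supplies each contribute at most $2\tau\varepsilon$. The total is at most $(2+4\tau)\Delta$. ∎

A bound $z$ on $\max_j|\ln(x_j/w_j)|$ also controls the misspending potential of [7], since $\sum_jp_j|x_j-w_j|\le(e^z-1)\sum_iB_i$.

## 4 Convex Systems on Networks

We now prove Proposition 3. The argument does not use the form of the utilities, and it needs no strong convexity. We first give a routine whose error against any comparison point is proportional to the $\ell_1$-distance of that point from the start, up to a negligible term.

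**Lemma 9.** *Let $G$ be as in Proposition 3, $b^0\in X$, $0<\omega\le1$ and $T\ge1$. In $T+O(1)$ rounds, with $O(1)$ real numbers per edge and round, the agents can compute $\bar b\in X$ such that for all $c\in X$,*
$$G(\bar b)\le G(c)+\frac{66\,\xi}T\Big(\|c-b^0\|_1\ln\frac W\omega+2|E|\omega\Big).$$

*Proof.* After dividing $G$ by $\xi$, we may assume $\xi=1$. Give each edge $ij$ two variables $\mu_{ij,+},\mu_{ij,-}\ge0$, and define
$$b(\mu)_{ij}=b^0_{ij}+\mu_{ij,+}-\mu_{ij,-},\qquad(A\mu)_j=\sum_i(\mu_{ij,+}-\mu_{ij,-}).$$
Let $F(\mu)=\sum_if_i(b(\mu)_i)$ if $b(\mu)\in X$, and $F(\mu)=\infty$ otherwise. Let $h_j$ be the convex conjugate of $x\mapsto N_j(r_j(b^0)+x)$, and let $h(\pi)=\sum_jh_j(\pi_j)$. The domain of $h$ lies in $[-1,1]^n$, and
$$G(b(\mu))=F(\mu)+\max_\pi\{\langle\pi,A\mu\rangle-h(\pi)\}.\tag{2}$$
For an index $e=(ij,\pm)$, write $\pi_e$ for $\pi_j$. Let $\Psi(\mu)=\sum_e(\mu_e\ln(\mu_e/\omega)-\mu_e+\omega)\ge0$.

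*The updates.* Start with $\mu^0_e=\omega$ and $\pi^0=0$. For $t=1,\dots,T$, let
$$\mu^t=\arg\min_{\mu\ge0}\Big\{tF(\mu)+\Big\langle\pi^{t-1}+\sum_{k=1}^{t-1}\pi^k,\ A\mu\Big\rangle+\sum_e\mu_e(\pi_e^{t-1})^2+66\Psi(\mu)\Big\},\tag{3}$$
$$\pi^t=\arg\min_\pi\Big\{t\,h(\pi)-\Big\langle\pi,\ \sum_{k=1}^tA\mu^k\Big\rangle+\sum_e\mu_e^t\pi_e^2\Big\}.\tag{4}$$
Problem (3) separates over buyers and problem (4) over sellers. So each step takes one round, with two numbers sent along each edge and one returned.

The objective in (3) is coercive and strictly convex. Its minimizer is strictly positive, because raising both variables of an edge equally leaves $F$ unchanged, while $\Psi$ has slope $-\infty$ at zero. The objective in (4) is therefore strongly convex.

*A Lyapunov function.* Define
$$J_t(\mu,\pi)=t\big(F(\mu)+h(\pi)\big)+\sum_{k=1}^t\big(\langle\pi^k,A\mu\rangle-\langle\pi,A\mu^k\rangle\big)+\sum_e\mu_e\pi_e^2+66\Psi(\mu).$$
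Let $\Gamma_0=0$, and for $t\ge1$ let $\Gamma_t=J_t(\mu^t,\pi^t)-\frac14\sum_e\mu_e^t(\pi_e^t-\pi_e^{t-1})^2$. We claim that for all $\mu$ and $\pi$ in the domains of $F$ and $h$,
$$J_t(\mu,\pi)\ge\Gamma_t+\tfrac14\sum_e\mu_e(\pi_e-\pi_e^t)^2 .\tag{5}$$
This is clear for $t=0$. For $t\ge1$, abbreviate
$$q_e=\big|\sqrt{\mu_e}-\sqrt{\mu^t_e}\big|,\qquad a_e=|\pi_e-\pi_e^t|\le2,\qquad \hat a_e=|\pi_e^t-\pi_e^{t-1}|\le2 .$$
Up to a constant, $J_t(\cdot,\pi^t)$ is the objective of (3) plus a linear function whose coefficients have absolute value at most $3\hat a_e$. The Bregman divergence of $\Psi$ between $\mu$ and $\mu^t$ is $\sum_e(\mu_e\ln(\mu_e/\mu_e^t)-\mu_e+\mu_e^t)\ge\sum_eq_e^2$. Optimality in (3) and (4) thus gives
$$J_t(\mu,\pi^t)-J_t(\mu^t,\pi^t)\ge\sum_e\big(66q_e^2-3|\mu_e-\mu_e^t|\hat a_e\big),$$
$$J_t(\mu^t,\pi)-J_t(\mu^t,\pi^t)\ge\sum_e\mu_e^ta_e^2 .$$
The difference $J_t(\mu,\pi)-J_t(\mu^t,\pi^t)$ equals the sum of the two left sides plus $\sum_e(\mu_e-\mu_e^t)(\pi_e^2-(\pi_e^t)^2)$. Hence it is at least
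$$\sum_e\Big(66q_e^2+\mu_e^ta_e^2-3|\mu_e-\mu_e^t|\hat a_e-2|\mu_e-\mu_e^t|a_e\Big).\tag{6}$$
We have $|\mu_e-\mu_e^t|\le2q_e\min\{\sqrt{\mu_e},\sqrt{\mu_e^t}\}+q_e^2$ and $\mu_e\le2\mu_e^t+2q_e^2$. Together with the AM–GM inequality, these give
$$3|\mu_e-\mu_e^t|\hat a_e\le\tfrac14\mu_e^t\hat a_e^2+42q_e^2,\qquad2|\mu_e-\mu_e^t|a_e\le\tfrac14\mu_ea_e^2+20q_e^2,\qquad\mu_e^ta_e^2\ge\tfrac12\mu_ea_e^2-4q_e^2 .$$
So (6) is at least $\frac14\sum_e(\mu_ea_e^2-\mu_e^t\hat a_e^2)$, which proves (5).

*Averaging.* At the point $(\mu^{t+1},\pi^{t+1})$, the two bilinear terms in $J_{t+1}-J_t$ cancel. Applying (5) at this point yields
$$\Gamma_{t+1}\ge\Gamma_t+F(\mu^{t+1})+h(\pi^{t+1}).$$
Let $\bar\mu,\bar\pi$ be the averages over $t=1,\dots,T$, and let $\bar b=b(\bar\mu)$. By (5) and convexity, $J_T(\mu,\pi)\ge T(F(\bar\mu)+h(\bar\pi))$. Equivalently,
$$F(\bar\mu)+\langle\pi,A\bar\mu\rangle-h(\pi)\le F(\mu)+\langle\bar\pi,A\mu\rangle-h(\bar\pi)+\frac1T\Big(\sum_e\mu_e\pi_e^2+66\Psi(\mu)\Big).$$
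Maximizing over $\pi$ and using (2) on both sides gives
$$G(\bar b)\le G(b(\mu))+\frac{\|\mu\|_1+66\Psi(\mu)}T .$$
Finally, let $\mu$ consist of the positive and negative parts of $c-b^0$. Then $\|\mu\|_1=\|c-b^0\|_1$. All entries are at most $W$, so $\Psi(\mu)\le\|\mu\|_1(\ln(W/\omega)-1)+2|E|\omega$. ∎

Lemma 9 bounds a sum over all agents. To obtain a guarantee for each buyer, we repeat it with a slowly rising fee for moving money.

*Proof of Proposition 3.* Let $\Lambda=e^K$. Choose an integer $P=O(K)$ with $2^P>4(P+2)^2\Lambda^4$, and put
$$s=\frac\theta{P+2},\qquad\omega=\min\Big\{1,\frac s{8\Lambda W^2}\Big\},\qquad T=\Big\lceil\frac{132\,\xi\ln(W/\omega)}s\Big\rceil .$$
Then $\ln(W/\omega)=O(K)$ and $PT=O(K^3\lceil\xi/\theta\rceil)$.

For $k=1,\dots,P$, obtain $b^k$ by applying Lemma 9, starting at $b^{k-1}$, to
$$H_k(c)=G(c)+ks\|c-b^{k-1}\|_1 .$$
The added term is absorbed into the $f_i$. We measure progress by the gain that remains after paying the fee,
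$$V_k=\max_{c\in X}\big\{G(b^k)-G(c)-ks\|c-b^k\|_1\big\}.$$
Note that $V_0\le\Lambda$.

Let $c^*$ minimize $H_k$. From $H_k(c^*)\le G(b^{k-1})$ we get $s\|c^*-b^{k-1}\|_1\le V_{k-1}$. The triangle inequality and Lemma 9 now give
$$V_k\le H_k(b^k)-H_k(c^*)\le\tfrac s2\|c^*-b^{k-1}\|_1+s|E|\omega\le\tfrac12V_{k-1}+s|E|\omega .$$
Consequently,
$$V_P\le2^{-P}\Lambda+2s|E|\omega<\frac{s^2}{2\Lambda}.\tag{7}$$

In a last step, seller $j$ announces $\hat\pi_j=N_j'(r_j(b^P))$. Buyer $i$ then chooses $b_i\in X_i$ to minimize
$$f_i(c)+\langle\hat\pi,c\rangle+(P+1)s\|c-b_i^P\|_1 .$$
Let $D=\|b-b^P\|_1$, and consider $c=b^P+\lambda(b-b^P)$ with $\lambda\in[0,1]$. The choice of $b$, convexity of the $f_i$, and the Lipschitz bound on the $N_j'$ imply
$$G(c)\le G(b^P)-\lambda(P+1)sD+\tfrac\Lambda2\lambda^2D^2 .$$
Thus $V_P\ge\lambda sD-\frac\Lambda2\lambda^2D^2$. If $D>s/\Lambda$, the choice $\lambda=s/(\Lambda D)$ contradicts (7). So $D\le s/\Lambda$, and $\pi_j=N'_j(r_j(b))$ satisfies $|\pi_j-\hat\pi_j|\le s$.

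By the sum rule, $b_i$ minimizes $f_i(c)+\langle\hat\pi+\hat\zeta_i,c\rangle$ for some $\hat\zeta_i$ with $\|\hat\zeta_i\|_\infty\le(P+1)s$. Setting $\zeta_{ij}=\hat\zeta_{ij}+\hat\pi_j-\pi_j$ gives $|\zeta_{ij}|\le(P+2)s=\theta$. ∎

## 5 Lower Bounds for Local Processes

The following bounds allow messages of any size, and they allow all agents to know the initial market. They use only the fact that news of a change must travel along edges.

**Theorem 10.** *Fix a deterministic local process and a sufficiently large round $T$.*

*(a) For a bidding process and $W\ge\max\{3,\eta_*^{-1/2}\}$, there is a dynamic market in which the bids of round $T$ are not an $\eta$-equilibrium for any $\eta<\eta_*/104$.*

*(b) For a pricing process, $\sigma<\infty$, $\varepsilon>0$ and $W\ge\max\{3,\varepsilon^{-1/2}\}$, there is a dynamic market in which only supplies change and*
$$\max_j|\ln(x_j^T/w_j^T)|\ge\frac\varepsilon{52}\min\{\sigma,1/\varepsilon\}^{1/2}.$$

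*Proof.* Both parts use a cycle with $4R$ goods and $4R$ buyers, indexed modulo $4R$. Buyer $i$ wants goods $i$ and $i+1$ and has elasticity $\sigma$. All parameters equal $1$ up to round $T-R$.

Write the spending of buyer $i$ on good $i+1$ in round $T$ as $\frac12+\psi_i$. The total spending on good $j$ is then
$$r_j=1+\psi_{j-1}-\psi_j .\tag{8}$$
A best response to $\beta$ has
$$\psi_i=\tfrac12\tanh\big((\sigma-1)(\beta_{i+1}-\beta_i)/2\big).\tag{9}$$
For $\sigma=\infty$ this is read as a limit, and $\psi_i$ is arbitrary in case of a tie. We use the bound $\tanh x\ge\frac34\min\{1,x\}$ for $x\ge0$.

In the last $R$ rounds, one parameter at each index rises or falls at the maximal rate. There are three scenarios: all rise, all fall, or those with index in $(-R,R)$ rise and the others fall. Information advances by at most one index per round. So in round $T$ of the mixed scenario, the deciding agent at index $0$ acts as if all had risen. The one at index $2R$ acts as if all had fallen.

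**(a)** First take a single buyer and two goods, with all parameters equal to $1$ before round $T$. In round $T$, either $w_1=e^\varepsilon$ and $v_{11}=e^\gamma$, or $w_1=e^{-\varepsilon}$ and $v_{11}=e^{-\gamma}$. Her shares are the same in both cases. If a share is zero, the bids are not an $\eta$-equilibrium for any $\eta$. Otherwise they are a best response for exactly one value of $\beta_1-\beta_2$. The true values of $\beta_1-\beta_2$ in the two cases differ by $2(\varepsilon+\gamma)$, so in one case the error is at least $(\varepsilon+\gamma)/2$.

This settles the case $\gamma=0$. Otherwise let $M=\min\{\sqrt{\sigma-1},\gamma^{-1/3}\}$, so that $\eta_*\le\varepsilon+\gamma+\gamma M$. If $\gamma M\le12(\varepsilon+\gamma)$, the single buyer again suffices.

In the remaining case, put $R=\lfloor M/12\rfloor\ge1$ and $\alpha=R\gamma\le1/12$. Then $\eta_*\le\frac{13}{12}\gamma M\le26\alpha$. Since $\gamma M^3\le1$, we also have $4R\le\eta_*^{-1/2}$. The moving parameters are the valuations $v_{i,i+1}$, which end at $e^{\pm\alpha}$. Suppose that the bids are an $(\alpha/4)$-equilibrium in all three scenarios. Here $p_j=r_j$.

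If all valuations rise, choose $i$ with minimal $\psi_i$. By (8), $p_{i+1}\le1\le p_i$. The perturbed valuations therefore have $\beta_{i+1}-\beta_i\ge\alpha/2$. By (9),
$$\psi_0\ge\psi_i\ge\tfrac38\min\{1,(\sigma-1)\alpha/4\}.\tag{10}$$
Symmetrically, $\psi_{2R}<0$ if all valuations fall. In the mixed scenario both conclusions hold.

In that scenario, let $a<0<a'$ be the integers nearest to $0$ on either side with $\psi_a,\psi_{a'}\le0$. Then $|a|,a'\le2R$. For $a<i<a'$ we have $\psi_i>0$, which forces $\ln(p_{i+1}/p_i)\le3\alpha/2$. Since $p_i\le2$, equation (8) gives
$$\psi_{i+1}-2\psi_i+\psi_{i-1}=p_i-p_{i+1}\ge-2(e^{3\alpha/2}-1)\ge-6\alpha .$$
So the sequence $\psi_i-3\alpha(i-a)(a'-i)$ is convex on $[a,a']$ and nonpositive at both ends. It follows that
$$\psi_0\le12\alpha R^2\le\min\{1/144,\ (\sigma-1)\alpha/12\},$$
which contradicts (10).

**(b)** Prices are fixed before the last change of supply is revealed. A single good therefore already forces an error of at least $\varepsilon$. Let $M=\min\{\sigma-1,1/\varepsilon\}^{1/2}$, so that $\min\{\sigma,1/\varepsilon\}^{1/2}\le1+M$. If $M<12$, we are done.

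Otherwise put $R=\lfloor M/12\rfloor$ and $\alpha=R\varepsilon\le1/12$. Then $1+M\le26R$ and $4R\le\varepsilon^{-1/2}$. The moving parameters are the supplies, which end at $e^{\pm\alpha}$. Suppose that $|\ln(x_j/w_j)|\le\alpha/2$ for all goods in all three scenarios. Let $y_j=\ln p_j$, and note that $r_j=p_jx_j$.

By (8) and (9), $r_j\le1$ at a most expensive good and $r_j\ge1$ at a cheapest good. Hence every good satisfies
$$-\max_k\ln w_k-\alpha/2\le y_j\le-\min_k\ln w_k+\alpha/2 .$$
Applying this in all three scenarios, we find that the mixed one has $y_0\le-\alpha/2$, $y_{2R}\ge\alpha/2$, and $|y_j|\le3\alpha/2$ for all $j$.

In the mixed scenario it follows that $|\ln r_j|\le3\alpha$, so $|\psi_{j-1}-\psi_j|\le6\alpha$ by (8). Some buyer has $\psi_i\le0$, since prices cannot decrease all the way around the cycle. Therefore
$$\max_i\psi_i\le12R\alpha\le\min\{1/12,\ (\sigma-1)\alpha/(12R)\}.$$
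On the other hand, some $i$ with $2R\le i<4R$ has $y_i-y_{i+1}\ge\alpha/(2R)$. By (9), this buyer has $\psi_i\ge\frac38\min\{1,(\sigma-1)\alpha/(4R)\}$, a contradiction. ∎

## A Missing Proofs

### A.1 Proof of Lemma 1

If $\sigma_i<\infty$, then $c'_j/c_j$ is proportional to $e^{-(\sigma_i-1)d_j}$. This gives (a). It also gives
$$c_j'c_k-c_jc_k'=c_j'c_k\big(1-e^{-(\sigma_i-1)(d_k-d_j)}\big),$$
and (b) follows from $1-e^{-x}\le\min\{1,x\}$.

If $\sigma_i=\infty$ and $c_j'c_k>0$, then $\beta_j-d_j\ge\beta_k-d_k$ and $\beta_k\ge\beta_j$. Hence $d_j\le d_k$. This gives (a) and the first part of (b). The second part is trivial, because the factor equals $1$. ∎

### A.2 Proof of Lemma 2

Let buyer $i$ want good $j$, and let $k$ be a good on which she bids most. Then $b_{ik}\ge W^{-2}$ and $p_k\ge W^{-3}$. If $b_{ij}=b_{ik}$, we are done. Otherwise $v_{ij}/p_j\le v_{ik}/p_k$. So $p_j\ge W^{-10}p_k\ge W^{-13}$, and $r_j=p_jw_j\ge W^{-14}$. ∎

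### A.3 Proof of Claim 7

Write $r_j=r_j(b^0)$ and $r_j'=r_j(b)$. Let $\tilde v$ be valuations within a factor $e^{\pm\eta}$ of $v$ for which $b^0$ is an equilibrium. Then $b_i^0$ is a best response to $\beta_i=\ln\tilde v_i-y$, and $b_i$ is a best response to $\beta_i-d_i$, where
$$d_{ij}=\pi_j+\zeta_{ij}+\ln(\tilde v_{ij}/v_{ij}),\qquad|d_{ij}-\pi_j|\le2\eta .$$

Let $S$ be a set of goods with $\pi_j\ge\pi_k$ whenever $j\in S$ and $k\notin S$. Put $\kappa=\min\{1,4\sigma\eta\}$. Both bid vectors of buyer $i$ sum to $B_i$, so Lemma 1(b) gives
$$\sum_{j\in S}(r_j'-r_j)=\sum_i\frac1{B_i}\sum_{j\in S,\,k\notin S}(b_{ij}b^0_{ik}-b^0_{ij}b_{ik})\le\kappa\sum_i\frac1{B_i}\sum_{\substack{j\in S,\,k\notin S\\\pi_j-\pi_k\le4\eta}}b_{ij}b^0_{ik}.\tag{11}$$
Suppose that the claim fails. We distinguish two cases.

*Some good has $\pi_j=\xi$.* Define $M(h)=\sum_{j:\pi_j\ge h}r_j$. For $h>0$, take $S=\{j:\pi_j\ge h\}$. Goods in $S$ have $r_j'\ge e^hr_j$, so the left side of (11) is at least $(e^h-1)M(h)$. On the right side, only goods $k$ with $h-4\eta\le\pi_k<h$ occur. Summing over $j$ first gives
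$$(e^h-1)M(h)\le\kappa\big(M(h-4\eta)-M(h)\big).\tag{12}$$

*No good has $\pi_j=\xi$, and some good has $\pi_j=-\xi$.* Then $r_j'\le r_je^{\pi_j}$ for all $j$. Define instead $M(h)=\sum_{j:\pi_j\le-h}r_je^{\pi_j}$. For $h>0$, take $S=\{j:\pi_j>-h\}$. Total revenue is conserved, so the left side of (11) equals $\sum_{k\notin S}(r_k-r_k')\ge(e^h-1)M(h)$. On the right side, only goods $j$ with $-h<\pi_j\le-h+4\eta$ occur. Summing over $k$ first gives (12) again.

In both cases, $M(\xi)\ge W^{-14}e^{-\xi}$ by Lemma 2, and $M(h)\le W^2e^\xi$ for all $h$. Apply (12) at $h=\xi,\ \xi-4\eta,\dots$ as long as $h\ge\xi/2$. There are at least $\xi/(8\eta)$ such values. Taking logarithms, we obtain
$$Q:=\frac\xi{8\eta}\ln\Big(1+\frac{e^{\xi/2}-1}\kappa\Big)\le16K+2\xi\le18\max\{K,\xi\}.\tag{13}$$

Since $\kappa\le1$, we have $Q\ge\xi^2/(16\eta)$. The definition of $\xi$ and the bound $\eta\le4K$ give $\xi/\eta\ge300$, so $Q>18\xi$.

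If $\xi=600\sqrt{\eta K}$, then $Q\ge\xi^2/(16\eta)>18K$ as well. Otherwise $\xi=600\sqrt\sigma\eta K$. Then $(e^{\xi/2}-1)/\kappa\ge\xi/(8\sigma\eta)\ge1/\sqrt\sigma$, and so
$$Q\ge75\sqrt\sigma K\cdot\frac1{2\sqrt\sigma}>18K .$$
In either case $Q>18\max\{K,\xi\}$, which contradicts (13). ∎
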